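# Which Hypotheses Have Short Derivations by Inverse Entailment?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete procedures for inverse entailment typically deduce a ground clausal theory from the background and the negated examples, put its negation into clausal form, and generalise the result. For every fixed equality-free clausal hypothesis $H$, we determine whether these two intermediate theories can always be kept polynomial in the length $n$ of the ground instances of the input needed to verify $H$. When the background and the negated examples are Horn, this is possible exactly if $H$ is a finite disjunction of Horn theories, and CF-induction with the $\gamma$-operator then achieves it. When, in addition, the bridge formula must be negated without first inserting literals, it is possible exactly if $H$ is a finite disjunction of theories of facts and denials. Over arbitrary clausal backgrounds, it is possible exactly if $H$ is a finite disjunction of theories of unit clauses. Every negative case has an unconditional lower bound of $2^{\Omega(\sqrt n)}$, which improves to $2^{\Omega(n/\log n)}$ for function-free $H$.

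**Keywords:** inverse entailment, CF-induction, $\gamma$-operator, derivation size, dichotomy.

## 1 Introduction

Explanatory induction asks for a hypothesis $H$ that is consistent with a background theory $B$ and, together with it, entails the examples $E$. *Inverse entailment* (IE) [12] looks for $H$ among the generalisations of negated consequences of $B\wedge\neg E$. The complete IE procedures for full clausal logic follow the scheme

$$B\wedge\neg E\models G,\qquad F\equiv\neg G,\qquad H\models F, \tag{1}$$

where $G$ and $F$ are ground clausal theories. In the residue procedure [18], $G$ consists of instances of input clauses. In CF-induction [6], it is a *bridge formula*, made of instances of minimal consequences. Yamamoto, Ray and Inoue [21] showed that one can instead insert literals into the bridge formula, using their $\gamma$-operator, and then generalise $F$ by anti-instantiation alone. Their goal was a complete procedure that is usable in practice. They left open which clauses to select, which literals to insert, and how the available operators compare in power.

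Completeness does not distinguish these procedures, and it says nothing about cost. The usual constructions produce exponentially large theories even when learning the odd numbers from the even ones. In this paper we determine, for every hypothesis, whether such growth can be avoided.

Fix an equality-free clausal theory $H$, which may contain function symbols. Let $n$ be the least length of a set of ground instances of $B\wedge\neg E$ that contradicts $H$. The table gives necessary and sufficient conditions for (1) to be always achievable with polynomially many clauses. The polynomial may depend on $H$, and each entry means that $H$ is equivalent to a finite disjunction of theories of the kind named.

| $B\wedge\neg E$ | Bridge formula negated directly | CF-induction with $\gamma$ | Any $G$, $F$ satisfying (1) |
|---|---|---|---|
| Horn | facts and denials | Horn clauses | Horn clauses |
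| arbitrary | unit clauses | unit clauses | unit clauses |

When a condition fails, the worst-case size is exponential. This has three consequences.

1. The $\gamma$-operator, introduced as a simplification, gives an exponential speed-up. For the hypothesis $p(X)\supset q(X)$ on Horn inputs, it needs $O(n)$ clauses where direct negation may need $2^{\Omega(n)}$. Our construction says which literals to insert.
2. No other deduction or generalisation operators enlarge the polynomial class, since the last two columns agree.
3. Disjunctive rules are beyond efficient IE. The hypothesis $p(X)\vee q(X)$ may require $2^{\Omega(n/\log n)}$ clauses even on Horn inputs.

The lower bounds apply to procedures that list the clauses of both $G$ and $F$. They do not cover procedures that omit $G$, store the theories in compressed form, name subformulae by new predicates, or keep existential quantifiers. The results that involve bridge formulae use subsumption with the standard length condition, which Section 2.2 shows to be needed.

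Section 2 defines derivations and their size. Section 3 analyses the conditions in the table. Section 4 constructs short derivations, and Section 5 proves the lower bounds and the classification. Section 6 reviews related work, and Section 7 concludes.

## 2 Background

### 2.1 Notation and Terminology

We work in first-order logic without equality, with an unlimited supply of constants and predicate symbols. A *clause* is a finite set of literals, read as a universally closed disjunction. A *clausal theory* $S$ is a finite set of clauses. It has $|S|$ clauses, and its *length* $\|S\|$ is the number of literal occurrences. The complement of a literal $l$ is $\bar l$. We use three nested classes of clauses:

- $\mathsf{Unit}$, the clauses with at most one literal;
- $\mathsf{Flat}$, the *facts* (positive unit clauses) and *denials* (clauses without positive literals);
- $\mathsf{Horn}$, the clauses with at most one positive literal.

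Each class is closed under instantiation and ground resolution.

We use Herbrand's theorem and the ground Subsumption Theorem [13]. The latter says that if a ground theory entails a non-tautological ground clause $D$, then some subclause of $D$ is derivable by resolution. In particular, if the theory is *unate*, meaning that no atom occurs in it with both signs, then $D$ contains one of its clauses.

For a ground theory $S$, the *complement* $\overline S$ consists of the clauses formed by negating one literal from each clause of $S$. Thus $\overline S\equiv\neg S$. The *reduced complement* omits tautologies and non-minimal clauses. A *prime implicate* of a ground formula is a minimal non-tautological ground clause that it entails. If $S$ has no tautologies, its reduced complement is the set of prime implicates of $\neg S$.

Following Loveland [10], $C$ *subsumes* $D$ if $|C|\le|D|$ and $C\theta\subseteq D$ for some substitution $\theta$. It does so *properly* if $D$ does not subsume $C$.

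### 2.2 CF-Induction

A *problem* consists of clausal theories $B$ and $E$ and a *production field* $\mathcal P$, which is a set of literals closed under instantiation. We write $\Sigma=B\cup\overline E$, where the variables of $E$ are first replaced by Skolem constants. The problem is *Horn* if $\Sigma$ is Horn, as happens when $B$ is Horn and $E$ is one clause.

A *hypothesis* for the problem is a clausal theory $H$ without Skolem constants such that $B\wedge H$ is consistent, $B\wedge H\models E$, and the complements of the literals of $H$ lie in $\mathcal P$. From now on, $H$ is satisfiable and contains no tautologies.

A *characteristic clause* of $\Sigma$ is a consequence with literals in $\mathcal P$ that no other such consequence properly subsumes. Up to renaming, only finitely many clauses subsume a given clause. Hence every ground consequence with literals in $\mathcal P$ contains an instance of a characteristic clause.

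A *bridge formula* is a finite set of instances of characteristic clauses of $\Sigma$, at least one of those clauses not being a characteristic clause of $B$ [6]. The *$\gamma$-operator* replaces a clause by any finite set of its supersets, and $\vdash_\gamma^*$ denotes repeated application [21]. *Anti-instantiation* replaces subterms by variables.

*Remark 1.* The condition $|C|\le|D|$ is absent from [21], but the completeness theorem there needs it. Let

$$B=\{p(X,Y)\wedge p(Y,Z)\supset p(X,Z),\ \ p(X,X)\supset q\},\qquad E=q,$$

and let $\mathcal P$ consist of the negative $p$-literals. The consequences of $\Sigma$ in $\mathcal P$ are the clauses whose atoms, read as edges, contain a directed cycle. Without the length condition, a clause containing a $k$-cycle is properly subsumed by the $2k$-cycle on distinct variables. There is then no characteristic clause and no bridge formula, although $p(a,a)$ is a hypothesis.

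### 2.3 Derivations and Their Size

**Definition 1 (Derivation).** *An* IE-derivation *of a hypothesis $H$ is a pair $(G,F)$ of ground clausal theories with $\Sigma\models G$, $F\equiv\neg G$ and $H\models F$. Its* size *is $|G|+|F|$.*

1. *It is* direct *if each clause of $G$ is a tautology, an instance of a clause of $\Sigma$, or an instance of a characteristic clause.*
2. *It is a* $\gamma$-derivation *if $CC\vdash_\gamma^*G$ for a bridge formula $CC$ with $|CC|\le|G|$, $F$ is the reduced complement of $G$, and anti-instantiation turns $F$ into a hypothesis equivalent to $H$.*

An IE-derivation may use arbitrary entailments and the smallest clausal form of $\neg G$. Direct derivations cover the residue procedure and CF-induction without reverse Skolemisation. They also cover inverse subsumption [19] applied to the bridges of those two procedures. A $\gamma$-derivation is a run of the procedure of [21].

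**Definition 2 (Weight).** *A* witness *for $H$ is a finite set $K$ of ground instances of clauses of $\Sigma$ such that $K\wedge H$ is unsatisfiable. The* weight *of the problem for $H$ is the least length of a witness.*

A witness exists for every hypothesis. If $\Sigma$ is ground, the weight is at most $\|\Sigma\|$. Constants hidden in $O$ and $\Omega$ depend only on $H$.

*Example 1.* The following problem extends an example of A. Yamamoto [17]:

$$B=\{even(0),\ odd(X)\supset even(s(X))\},\qquad E=odd(s^{2m-1}(0)).$$

Take $H=\{even(X)\supset odd(s(X))\}$, and write $e_i$ and $o_i$ for $even(s^i(0))$ and $odd(s^i(0))$. The natural bridge formula is

$$CC=\{e_0,\ o_1\supset e_2,\ o_3\supset e_4,\ \dots,\ o_{2m-3}\supset e_{2m-2},\ \neg o_{2m-1}\}.$$

Its reduced complement has $2^{m-1}$ clauses. The completeness proof of [21] takes $G$ to be the complement of the required instances of $H$, which has at least $2^m$ clauses. The weight is only $O(m)$.

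## 3 Splitting a Hypothesis

This section shows that a hypothesis either decomposes into simple theories or offers a binary choice that can be copied at will. Let $\mathcal D$ be one of $\mathsf{Unit}$, $\mathsf{Flat}$ and $\mathsf{Horn}$.

**Definition 3 (Splitting).** *$H$* splits over $\mathcal D$ *if $H\equiv T_1\vee\dots\vee T_k$ for finitely many clausal theories $T_j\subseteq\mathcal D$.*

For example, $p(X)\vee q(Y)$ splits over $\mathsf{Unit}$. The non-Horn clause $p(X)\wedge q(Y)\supset p(Y)\vee q(X)$ splits over $\mathsf{Horn}$, since it says that one of $p$ and $q$ implies the other.

**Definition 4 (Fork).** *A* fork *of $H$ consists of a model $M$ of $H$, a clause $C\in H$, and valuations $\nu_0,\nu_1$ in $M$ such that no literal of $C$ is true under both. Let $C^i$ be the set of literals of $C$ true under $\nu_i$, and let $C^\bot=C\setminus(C^0\cup C^1)$. Every fork is a* $\mathsf{Unit}$-fork. *It is a* $\mathsf{Flat}$-fork *if all literals of $C^1$ are positive, and a* $\mathsf{Horn}$-fork *if all literals of $C^0\cup C^1$ are positive.*

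The sets $C^0$ and $C^1$ are disjoint, non-empty, and contain no ground literal.

**Lemma 1.** *The following are equivalent.*

(a) *$H$ splits over $\mathcal D$.*

(b) *Every model of $H$ satisfies, for each $C\in H$, some subclause of $C$ in $\mathcal D$.*

(c) *$H$ has no $\mathcal D$-fork.*

*Proof.* (a)⇒(b). A model of $H$ satisfies some $T_j$, and $T_j\models C$. Let $\theta$ replace the variables of $C$ by distinct new constants. Ground resolution from instances of $T_j$ yields a subclause $C'\theta$ of $C\theta$, and it stays within $\mathcal D$. Since the constants are new, $T_j\models C'$.

(b)⇒(a). A *selection* is a theory that chooses one subclause in $\mathcal D$ from each clause of $H$. Every selection entails $H$, and every model of $H$ satisfies a selection.

(b)⇒(c). In a $\mathcal D$-fork, each subclause of $C$ in $\mathcal D$ is false under $\nu_0$ or under $\nu_1$.

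(c)⇒(b). Let $M\models H$ and $C\in H$. Write $C^-$ for the negative part of $C$, and $h_1,\dots,h_r$ for its positive literals.

*Case $\mathsf{Horn}$.* If a valuation falsified a clause of $H$ in the direct product $M\times M$, its two projections would form a $\mathsf{Horn}$-fork. So $M\times M\models H$, and by iteration $M^{2^k}\models H$ for all $k$. We may assume $r\ge2$. Suppose that each $C^-\cup\{h_j\}$ is falsified by a valuation $\mu_j$. For $2^k\ge r$, the valuation with coordinates $\mu_1,\dots,\mu_r$, repeated as necessary, falsifies $C$ in $M^{2^k}$. This is a contradiction.

*Case $\mathsf{Flat}$.* There is no $\mathsf{Horn}$-fork, so again $M^{2^k}\models H$. Suppose that $\mu$ falsifies $C^-$ and that $\mu_j$ falsifies $h_j$ for each $j$. Then $r\ge1$. In $M^{2^k}$, the valuation $\nu_0$ with coordinates $\mu_1,\dots,\mu_r$ falsifies all positive literals of $C$. The valuation $\nu_1=(\mu,\dots,\mu)$ falsifies all negative ones. These form a $\mathsf{Flat}$-fork, a contradiction.

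*Case $\mathsf{Unit}$.* We show, by induction on $k$ and for all models $M$ of $H$, that any $k$ valuations $\mu_1,\dots,\mu_k$ make a common literal of $C$ true. This gives (b), since otherwise we could choose a falsifying valuation for each literal. The case $k=1$ is clear.

For $k\ge2$, let $\mathbb T$ be the algebra of terms with variables. Define a structure $M'$ on the product algebra $M\times M\times\mathbb T$ as follows. Where the two $M$-coordinates agree on a predicate, $M'$ takes their value. Elsewhere its value is free. Since there is no fork, every such $M'$ satisfies $H$.

Put $\mu(X)=(\mu_1(X),\mu_2(X),X)$. The literals of $C$ have distinct atoms, which the third coordinate keeps distinct. We can therefore choose the free values so that a literal of $C$ is true under $\mu$ only if it is true under both $\mu_1$ and $\mu_2$. For $j\ge3$, the valuation $X\mapsto(\mu_j(X),\mu_j(X),X)$ makes the same literals true as $\mu_j$. Apply the induction hypothesis to these $k-1$ valuations in $M'$. $\square$

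Condition (b) says that, for each $C\in H$, the theory $H$ entails the union of variable-disjoint copies of the subclauses of $C$ in $\mathcal D$. Splitting is therefore decidable for function-free $H$.

## 4 Short Derivations with the $\gamma$-Operator

Throughout this section, $H$ is a hypothesis for a given problem and $K$ is a witness of length $n$. All upper bounds hold for every production field that admits $H$.

### 4.1 From Separators to Derivations

A *separator* is a ground theory $G_0$ such that $\Sigma\models G_0$, $G_0\wedge H$ is unsatisfiable, and each literal of $G_0$ is the complement of an instance of a literal of $H$. Given $G_0$, form $H^\circ$ by renaming the clauses of $H$ apart and replacing their variables by distinct new constants.

**Lemma 2.** *Let $G_0$ be a separator.*

1. *Replacing each clause of $G_0$ by a suitable subclause gives a bridge formula $CC$ that contradicts $H$. With its reduced complement, $CC$ forms a direct derivation.*
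2. *Let $G$ consist of the non-tautological clauses $D\cup D'$ with $D\in G_0$ and $D'\in\overline{H^\circ}$. Let $F$ be the set of prime implicates of $\neg G_0\wedge H^\circ$. Then $(G,F)$ is a $\gamma$-derivation, and $|G|=O(|G_0|)$.*

*Proof.* (1) The literals of $G_0$ lie in $\mathcal P$, so each of its clauses contains an instance of a characteristic clause. These instances form a set $CC$ that entails $G_0$ and hence contradicts $H$. Since $B\wedge H$ is consistent, one of the characteristic clauses used is not a consequence of $B$. Thus $CC$ is a bridge formula.

(2) We have $G\equiv G_0\vee\neg H^\circ$, so $G$ is a separator and $F$ is its reduced complement. Apply (1) to $G$ to obtain $CC$. Replacing each clause of $CC$ in turn by all its supersets in $G$ shows that $CC\vdash_\gamma^*G$.

Obtain $H^*$ from $F$ by replacing the constants that do not occur in $H$ by distinct variables. Since $H\models F$, we have $H\models H^*$. Conversely, $H^*\models F\models H^\circ$, and the new constants of $H^\circ$ occur in neither $H^*$ nor $H$. Hence $H^*\models H$. Finally, $H^*$ has no Skolem constants, and each of its literals is an instance of a literal of $H$. So $H^*$ is a hypothesis. $\square$

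**Theorem 1.** *There are always a direct derivation and a $\gamma$-derivation of size $2^{O(n)}$. Both can have size polynomial in $n$ if $H$ splits over $\mathsf{Unit}$, or if the problem is Horn and $H$ splits over $\mathsf{Flat}$.*

*Proof.* Choose a finite set $H'$ of ground instances of $H$ that contradicts $K$. Each non-tautological clause of $\overline{H'}$ follows from $K$, and still does after its literals on atoms outside $K$ are deleted. The resulting clauses form a separator. There are at most $3^{n+\|H\|}$ non-tautological clauses on the atoms of $K$ and $H^\circ$, so Lemma 2 gives the first claim.

For the second claim, it suffices to find a separator on the atoms of $K$ with $O(1)$ clauses. Lemma 2 then yields theories with $O(1)$ clauses of length $O(n+1)$, whose complements are polynomial. By Lemma 1, $H$ is the disjunction of its satisfiable selections $T$. For each $T$ we find $O(1)$ suitable consequences of $K$ that contradict $T$, and we take the union over all $T$.

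Suppose $T\subseteq\mathsf{Unit}$. Let $A$ be the set of literals on atoms of $K$ that are instances of members of $T$. Then $K\wedge A$ is unsatisfiable, and the single clause $\{\bar l:l\in A\}$ suffices.

Suppose $T\subseteq\mathsf{Flat}$ and $K$ is Horn. Let $A$ be the set of atoms of $K$ that are instances of facts of $T$. If $K\wedge A$ is unsatisfiable, use the same clause. Otherwise, add all ground instances of the facts of $T$ to the least model of $K\wedge A$. The result satisfies $K$ and those facts, so it falsifies an instance $\neg d_1\vee\dots\vee\neg d_r$ of a denial of $T$. Use the clauses $\bigwedge A\supset d_i$ for those $d_i$ that are not instances of facts of $T$. $\square$

### 4.2 Ladders

Rules can be applied many times in succession, so a bounded number of clauses no longer suffices. We use the $\gamma$-operator to record the order of these applications.

**Definition 5 (Ladder).** *A* ladder *$\lambda$ is a sequence of distinct ground atoms $a_1,\dots,a_k$ followed by $a_{k+1}=\bot$, with each entry marked* deduced *or* assumed. *Let $X_i$ and $Y_i$ be the sets of deduced and assumed atoms before position $i$, respectively. Put*

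$$G_\lambda=\{\textstyle\bigwedge Y_i\supset a_i : a_i\text{ deduced}\},\qquad F_\lambda=\{\textstyle\bigwedge X_i\supset a_i : a_i\text{ assumed}\}.$$

**Lemma 3.** *For every ladder, $F_\lambda$ is unate and $F_\lambda\equiv\neg G_\lambda$.*

*Proof.* In $F_\lambda$, deduced atoms occur only negatively and assumed atoms only positively. Given an interpretation, let $a_i$ be the first false entry. Its own clause is false. Every clause of the other theory is true, since it has either an earlier entry as its head or $a_i$ in its body. So exactly one of the two theories is true. $\square$

**Lemma 4.** *Let $K$ be a ground Horn theory and $T$ a Horn theory, with $K\wedge T$ unsatisfiable. There is a ladder $\lambda$ on atoms of $K$ such that $K\models G_\lambda$, $T\models F_\lambda$, and each literal of $G_\lambda$ is the complement of an instance of a literal of $T$.*

*Proof.* Call a ground atom a *body atom* if its negation is an instance of a literal of $T$. Let $X$ and $Y$ be the atoms marked deduced and assumed so far, both initially empty. Repeatedly take the first applicable step.

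1. If $K\wedge Y$ is unsatisfiable, end with $\bot$, marked deduced.
2. If $T\wedge X$ is unsatisfiable, end with $\bot$, marked assumed.
3. If $K\wedge Y$ entails an unlisted body atom, append it as deduced.
4. If $T\wedge X$ entails an unlisted atom of $K$, append it as assumed.

An atom appended in Step 3 belongs to $K$. An atom appended in Step 4 lies in the least Herbrand model of $T\wedge X$ but not in $X$, so it is an instance of a head in $T$. It remains to show that some step always applies.

Suppose that none does. Let $I$ and $J$ be the least Herbrand models of $K\wedge Y$ and $T\wedge X$. Both contain $X\cup Y$. Every atom of $K$ in $J$ is listed, and so lies in $I$. Hence $I\cup J$ satisfies $K$. Every body atom in $I$ is listed, and so lies in $J$. Hence $I\cup J$ satisfies $T$. This contradicts the assumption. $\square$

**Theorem 2.** *If the problem is Horn and $H$ splits over $\mathsf{Horn}$, then $H$ has a $\gamma$-derivation of size polynomial in $n$. If $H$ is itself Horn and has no ground literals, the size is $O(n+1)$.*

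*Proof.* Let $T_1,\dots,T_k$ be the satisfiable Horn selections of $H$. Each contradicts $K$, so Lemma 4 gives ladders $\lambda_1,\dots,\lambda_k$. Put $G_0=\bigcup_jG_{\lambda_j}$. By Lemma 3, $\neg G_0\equiv\bigvee_jF_{\lambda_j}$, which follows from $H$. Thus $G_0$ is a separator with at most $k(n+1)$ clauses. By Lemma 2, it remains to count the prime implicates of $\neg G_0\wedge H^\circ$.

A disjunction of $t$ unate theories, each with at most $n+1$ clauses, has at most $(n+1)^t$ prime implicates. Indeed, each prime implicate is a union of one clause from every theory.

Let $W$ be the set of atoms of $H^\circ$, and put $h=\|H\|\ge|W|$. Write a prime implicate of $\neg G_0\wedge H^\circ$ as $D_1\cup D_2$, where $D_1$ is its part on $W$. Then $D_2$ is a prime implicate of

$$\bigvee_\alpha\bigvee_j F_{\lambda_j}|_\alpha,$$

where $\alpha$ ranges over the assignments to $W$ that satisfy $H^\circ$ and falsify $D_1$. There are at most $3^h$ choices of $D_1$. Hence $|F|\le3^h(n+1)^{2^hk}$.

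If $H$ is Horn, use the single theory $T_1=H$. If it also has no ground literals, every atom of $H^\circ$ contains a new constant private to its clause. Then $F_{\lambda_1}\cup H^\circ$ is unate, so $|F|\le n+1+|H|$. $\square$

*Example 2.* In Example 1, take the ladder $e_0,o_1,e_2,\dots,o_{2m-1},\bot$, with the $o_i$ assumed and the other entries deduced. Then

$$\begin{aligned}
G_\lambda&=\{e_0,\ \ o_1\supset e_2,\ \ o_1\wedge o_3\supset e_4,\ \dots,\ \neg o_1\vee\neg o_3\vee\dots\vee\neg o_{2m-1}\},\\
F_\lambda&=\{e_0\supset o_1,\ \ e_0\wedge e_2\supset o_3,\ \ e_0\wedge e_2\wedge e_4\supset o_5,\ \dots\}.
\end{aligned}$$

The theory $G_\lambda$ arises from $CC$ by inserting literals, and the complement shrinks from $2^{m-1}$ clauses to $m$.

For Horn problems and Horn hypotheses, this gives a rule for the choices left open in [21]. Select bridge clauses that prove the deduced entries, and insert into each the negations of the atoms assumed earlier. Apart from the constant-size padding in Lemma 2, no other insertions are needed.

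## 5 Exponential Lower Bounds

Fix a fork $(M,C,\nu_0,\nu_1)$ and a finite index set $V$. For each $v\in V$, form a *copy* $C_v$ of $C$ by replacing its variables with distinct new constants private to $v$. Its parts are $C_v^0$, $C_v^1$ and $C_v^\bot$. Let $Z$ be the set of unit clauses $\bar l$ with $l\in C_v^\bot$ and $v\in V$.

For $x\in\{0,1\}^V$, let $M_x$ be $M$ with the constants of copy $v$ interpreted according to $\nu_{x_v}$. Then $M_x$ satisfies $H$ and $Z$, and the true literals of $C_v$ are exactly those of $C_v^{x_v}$.

Call the literals of $C_v^0\cup C_v^1$ *active*. The atom of an active literal occurs in no other literal of any copy. So, viewing $M_x$ as a truth assignment to ground atoms, we can *blank* $v$ by making its active literals false, without affecting the other copies.

All problems below are ground and have a single clause as $E$. The production field may be any one that admits $H$, including the set of all literals.

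### 5.1 Direct Derivations

**Theorem 3.** *If $H$ has a fork, there are problems of length $O(m)$, for every $m\ge2$, for which $H$ is a hypothesis and every direct derivation has size at least $2^{m-1}$. If $H$ has a $\mathsf{Flat}$-fork, the problems are Horn.*

*Proof.* Let $V=\{1,\dots,m\}$ and $E=C_m^1$. Let $B$ consist of $Z$, the unit clauses $\bar l$ for $l\in C_1^0$, and the *links*

$$\bar l\vee\bar l'\qquad(l\in C_v^1,\ \ l'\in C_{v+1}^0,\ \ 1\le v<m).$$

For a $\mathsf{Flat}$-fork, each link has a negative literal, so $\Sigma$ is Horn. The structure $M_{11\dots1}$ satisfies $B\wedge H$. By induction on $v$, $B\wedge H$ entails each $C_v^1$. So $H$ is a hypothesis.

The theory $\Sigma$ is ground and unate. Freezing variables shows that each of its non-tautological consequences contains a clause of $\Sigma$. By the length condition, every characteristic clause is therefore a tautology or a clause of $\Sigma$.

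Let $(G,F)$ be a direct derivation. Apart from tautologies, $G\subseteq\Sigma$. Moreover, $G$ contains a link for each $v<m$. Otherwise, take $x_u=1$ for $u\le v$ and $x_u=0$ for $u>v$. Then $M_x$ satisfies both $G$ and $H$, which is impossible.

For $z\in\{0,1\}^{m-1}$, define an interpretation $J_z$. For each $v<m$, make the literals of $C_v^1$ true if $z_v=1$, and those of $C_{v+1}^0$ true if $z_v=0$. Make all other literals of the copies false, and all remaining atoms false. Then $J_z\models\Sigma$, so $J_z$ falsifies a clause of $F$.

Suppose that $J_z$ and $J_{z'}$ falsify the same clause, where $z_v\ne z'_v$. Modify $J_z$ to make all literals of $C_v^1\cup C_{v+1}^0$ true. The result agrees with $J_z$ and $J_{z'}$ wherever these agree, so it also falsifies that clause of $F$. But it falsifies every link for $v$, and hence $G$. This contradicts $F\equiv\neg G$. Thus $|F|\ge2^{m-1}$. $\square$

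### 5.2 Arbitrary Derivations

An arbitrary derivation may mention any ground atoms. With function symbols, $H$ may even force some of them to compute complicated functions of $x$. The next proof neutralises these atoms by holding $x$ fixed.

**Theorem 4.** *If $H$ has a fork, there are problems of length $O(m^2)$, for every $m=2^d$ with $d\ge1$, for which $H$ is a hypothesis and every IE-derivation has size at least $2^{m/4}$. In these problems, $E$ has a resolution proof of length $O(m^2)$ from $B$ and ground instances of $H$. If $H$ has a $\mathsf{Horn}$-fork, the problems are Horn.*

*Proof.* (a) *The problem.* Let $V=\{0,\dots,m\}\times\{0,1\}^d$, and call the first component of a node its *level*. For $t<m$, the node $(t,u_1\dots u_d)$ has the two children $(t+1,u_2\dots u_db)$ with $b\in\{0,1\}$. The root is $\rho=(0,0^d)$, and the nodes of level $m$ are leaves.

Take new propositional symbols $e$ and $y_{v,i}$, and let $E=e$. Let $B$ consist of $Z$ and the following rules, for all $i,j,k\in\{0,1\}$ and $l\in C_v^i$:

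$$\begin{aligned}
l&\supset y_{v,i}&&\text{if $v$ is a leaf},\\
l\wedge y_{v',j}\wedge y_{v'',k}&\supset y_{v,i}&&\text{if $v$ has children $v',v''$},\\
y_{\rho,i}&\supset e.
\end{aligned}$$

These are Horn for a $\mathsf{Horn}$-fork. Any $M_x$ with the new symbols true satisfies $B\wedge H$. Working from the leaves to the root, resolution derives $y_{v,0}\vee y_{v,1}$ in $O(1)$ steps per node, and then derives $e$.

Let $(G,F)$ be an IE-derivation of size $s$. For $U,S\subseteq V$, obtain $I(x,U,S)$ from $M_x$ by making $e$ false, making $y_{v,i}$ true exactly when $v\notin U$ and $i=x_v$, and blanking the nodes of $S$.

Let $\pi$ be a path from the root to a leaf $\ell$. Then $I(x,\pi,\emptyset)$ comes from a model of $H$, so it falsifies $G$. On the other hand, $I(x,\pi,\{\ell\})$ satisfies $\Sigma$, and hence $G$. Indeed, a rule with head $y_{v,i}$ has a true body only if $i=x_v$ and $v\notin\pi$, and both $y_{\rho,i}$ are false.

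(b) *Fixing $x$.* Say that a clause *pins* $v$ if, for some $i$, it contains $\neg y_{v,i}$ or the complement of a literal of $C_v^i$. Such a clause can be false in $I(x,U,S)$ only if $x_v=i$. So, for uniformly random $x$, a clause that pins more than $\log_2s$ nodes has probability less than $1/s$ of being false in some $I(x,U,S)$. By the union bound, we can fix $x$ so that every clause of $G\cup F$ that is false in some $I(x,U,S)$ pins at most $\log_2s$ nodes.

(c) *Two random paths.* Choose $\tau$ uniformly from $\{0,\dots,m-1\}$. Let $\pi$ and $\pi'$ be random paths from the root that make the same uniform choices in their first $\tau$ steps and independent ones afterwards. Let their leaves be $\ell$ and $\ell'$. The path $\pi$ is independent of $\tau$. So for any node $v$ of level $t$,

$$\Pr[v\in\pi'\text{ and }t>\tau\mid\pi]\ \le\ \frac1m\sum_{j=1}^{t}2^{-\min(j,d)}\ \le\ \frac2m. \tag{2}$$

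Let $\chi$ be an independent fair bit. If $\chi=1$, put $S=\{\ell\}$ and $S'=\emptyset$. If $\chi=0$, put $S=\emptyset$ and $S'=\{\ell'\}$. Consider

$$I=I(x,\pi,S),\qquad I'=I(x,\pi',S'),\qquad J=I(x,\pi\cup\pi',S\cup S').$$

By (a), $G$ has opposite values in $I$ and $I'$. Exchanging the two paths and flipping $\chi$ preserves the distribution, swaps $I$ with $I'$, and fixes $J$. Hence $G$ has different values in $I$ and $J$ with probability $1/2$.

As a function of $\pi$ and $\chi$, choose a clause $D$ that is false in $I$. Take it from $G$ if $\chi=0$ and from $F$ if $\chi=1$. If $G$ has different values in $I$ and $J$, then $D$ is true in $J$. But $J$ arises from $I$ only by falsifying atoms $y_{v,x_v}$ with $v\in\pi'\setminus\pi$ and possibly blanking $\ell'$. So $D$ then pins a node of $\pi'$ of level greater than $\tau$. By (b) and (2),

$$\frac12\le\frac2m\log_2s.\qquad\square$$

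### 5.3 Function-Free Hypotheses

Without function symbols, each ground atom depends on boundedly many bits of $x$. We can then vary $x$ and come close to the upper bound of Theorem 1.

**Theorem 5.** *If $H$ is function-free and has a fork, there are problems of length $O(m)$, for every $m=2^d$ with $d\ge1$, for which $H$ is a hypothesis and every IE-derivation has size $2^{\Omega(m/\log m)}$. If $H$ has a $\mathsf{Horn}$-fork, the problems are Horn.*

*Proof.* (a) *The problem.* Let $r\ge1$ bound the arities of the predicates of $H$. In $M$, interpret all other predicates as empty and all function symbols of positive arity as constant functions. This preserves the fork. The value of a ground atom in $M_x$ now depends on at most $r$ bits of $x$.

Take the graph with vertex set $\{0,1\}^d$ whose edges are the non-constant words of length $d+1$, each joining its prefix to its suffix. All degrees lie between 1 and 4. For vertices $u,u'$, let $p(u,u')$ be the set of edges that occur an odd number of times among the $d$ factors of length $d+1$ of the word $uu'$. Its vertices of odd degree are $u$ and $u'$, or none if $u=u'$. For independent uniform $u,u'$, a given edge lies in $p(u,u')$ with probability at most $d/(2m)$.

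Let $V$ consist of the pairs $(f,j)$, where $f$ is an edge and $0\le j\le r$. For $x\in\{0,1\}^V$, let $z(x)$ be the set of edges whose $r+1$ bits have odd sum. Say that $x$ *violates* a vertex $u\ne0^d$ if $u$ has odd degree in $z(x)$, and violates $0^d$ if that vertex has even degree. Every $x$ violates an odd number of vertices.

Let $E=e$, a new propositional symbol. Let $B$ consist of $Z$ and the rules $\bigwedge_vl_v\supset e$ obtained as follows. Choose a vertex $u$, an assignment $(i_v)$ to the bits on its edges that violates $u$, and literals $l_v\in C_v^{i_v}$. There are $O(m)$ rules of bounded length, and they are Horn for a $\mathsf{Horn}$-fork. In a model of $Z\wedge H$, every copy has a true active literal, so $B\wedge H\models e$. Any $M_x$ with $e$ true satisfies $B\wedge H$.

Let $(G,F)$ be an IE-derivation of size $s$. For a set $S$ of vertices, obtain $I(x,S)$ from $M_x$ by making $e$ false and blanking all copies on edges that meet $S$. Then $I(x,\emptyset)$ falsifies $G$. If $x$ violates only $u$, then $I(x,\{u\})$ satisfies $\Sigma$, and hence $G$.

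(b) *Three random vertices.* Choose independent uniform vertices $u_1,u_2,u_3$ and fair bits $\chi_1,\chi_2,\chi_3$. Choose $x$ uniformly among the assignments that violate exactly $u_1$. These exist because the graph is connected. Obtain $x'$ by flipping the bits $(f,0)$ with $f\in p(u_2,u_3)$. Put $S=\{u_1\}$ if $\chi_1=1$ and $S=\emptyset$ otherwise, and let

$$I=I(x,S),\qquad J=I(x',\{u_i:\chi_i=1\}).$$

The value of $G$ in $I$ is $\chi_1$. Given the three vertices, $x'$ is uniform among the assignments that violate exactly $\{u_1\}\triangle\{u_2\}\triangle\{u_3\}$. So the joint distribution of $J$ and the pairs $(u_i,\chi_i)$ is symmetric in the three indices. With probability $3/4$ the $\chi_i$ are not all equal, and then one of them differs from the value of $G$ in $J$. Hence

$$\Pr[G\text{ has different values in }I\text{ and }J]\ge1/4. \tag{3}$$

(c) *False clauses depend on few edges.* A set $W$ of edges *settles* a ground clause $D$ if $D$ is false in $I(x'',S)$ for every $x''\in\{0,1\}^V$ that agrees with $x$ on $W$. We claim that, for each $D$ and each integer $w\ge1$,

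$$\Pr[D\text{ is false in }I\text{, but no set of at most }r^2w\text{ edges settles it}]\le(1-2^{-r})^w. \tag{4}$$

Condition on $u_1$, $\chi_1$ and $z(x)$. The blocks of bits on different edges are then independent, and any $r$ bits are uniformly distributed.

Reveal blocks in rounds. The *support* of a literal is the set of unrevealed edges on whose bits its value still depends. In each round, take a maximal family of literals of $D$ with non-empty, pairwise disjoint supports. If it has at least $w$ members, stop. Each member is then true with probability at least $2^{-r}$, independently, so $D$ is false with conditional probability at most $(1-2^{-r})^w$.

Otherwise, reveal the supports of the family, which contain fewer than $rw$ edges. By maximality, every non-empty support shrinks. After $r$ rounds without stopping, all literals are determined. The revealed edges then settle $D$ if it is false. This proves (4).

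(d) *Conclusion.* Choose a clause $D$ that is false in $I$, from $G$ if $\chi_1=0$ and from $F$ otherwise. Except with probability $s(1-2^{-r})^w$, it is settled by a set $W$ of at most $r^2w$ edges. Both $D$ and $W$ can be chosen as functions of $(x,u_1,\chi_1)$, so they are independent of $u_2$ and $u_3$.

Suppose that no edge of $W$ lies in $p(u_2,u_3)$ or meets $u_2$ or $u_3$. Then $D$ is false in $I(x',S)$, and $J$ arises from this interpretation by blanking copies outside $W$. The clause $D$ cannot contain the complement of a true active literal of such a copy. If it did, flipping the bit of that copy would make $D$ true, although $W$ settles it. So $D$ is false in $J$, and $G$ has the same value in $I$ and $J$.

An edge meets $u_2$ or $u_3$ with probability at most $4/m$. By (3),

$$\frac14\le s(1-2^{-r})^w+r^2w\,\frac{d+8}{2m}.$$

For large $m$, take $w=\lfloor m/(4r^2(d+8))\rfloor$. This gives $s\ge\frac18(1-2^{-r})^{-w}=2^{\Omega(m/\log m)}$. $\square$

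### 5.4 The Classification

Fix a kind of derivation and a class of problems. The *cost* of $H$ at $n$ is the maximum, over problems in the class for which $H$ is a hypothesis and the weight is at most $n$, of the least size of a derivation of that kind.

**Theorem 6 (Classification).** *Let $H$ be a satisfiable equality-free clausal theory without tautologies.*

1. *On Horn problems, $\gamma$-derivations have polynomial cost iff IE-derivations do, iff $H$ splits over $\mathsf{Horn}$.*
2. *On Horn problems, direct derivations have polynomial cost iff $H$ splits over $\mathsf{Flat}$.*
3. *On arbitrary problems, each of the three kinds has polynomial cost iff $H$ splits over $\mathsf{Unit}$.*

*When the relevant condition fails, direct derivations have cost $2^{\Theta(n)}$, and the other two kinds have cost between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$. For function-free $H$, the latter lower bound improves to $2^{\Omega(n/\log n)}$, and all three conditions are decidable.*

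*Proof.* The upper bounds are Theorems 1 and 2. If a splitting condition fails, Lemma 1 supplies the corresponding fork, and Theorems 3–5 give the lower bounds. Every $\gamma$-derivation is an IE-derivation, so the bounds of Theorems 4 and 5 apply to both kinds. Decidability was noted after Lemma 1. $\square$

## 6 Related Work

A. Yamamoto [17] asked which hypotheses can be found from a bottom clause, and answered in terms of relative subsumption. Later procedures removed that restriction [6,18,19,21], and Yamamoto, Inoue and Iwanuma [20] compared the $\gamma$-operator with inverse subsumption in terms of completeness and search strategy. Theorem 6 answers the corresponding question about derivation size. We know of no earlier classification of this kind.

The closest predecessor of our ladders is the *connected theory* of Imparo [7,16], which also alternates between assumed heads and deduced body atoms. Imparo works with definite programs and builds its counterpart of $F$ without listing $G$. Lemmas 3 and 4 arrange the alternation so that a theory and its complement are both small, which places it within CF-induction. As a Boolean function, a ladder is a decision list [14]. The product argument in the Horn case of Lemma 1 goes back to McKinsey [11], and the link between powers and disjunctions of Horn sentences is classical [2].

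In an IE-derivation, $G$ acts as an interpolant that needs both a short conjunctive and a short disjunctive normal form, although it may use any vocabulary. No superpolynomial lower bound is known for unrestricted propositional interpolants [9]. Functions with both short normal forms have decision trees of quasi-polynomial size [3], but that conversion loses a power in the exponent, so we argue directly.

Our hard problems adapt pebbling formulae [1] and Tseitin formulae. The experiments with two paths and three vertices are modelled on the critical block sensitivity method of Huynh and Nordström [5] and Göös and Pitassi [4]. The exponents $\sqrt n$ and $n/\log n$ are those of [4]. Here the derivation only has to say whether $\Sigma$ or $H$ is violated, and the construction must work for any hypothesis with a fork. Part (c) of the proof of Theorem 5 uses the covering argument of Segerlind, Buss and Impagliazzo [15].

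Computing a reduced complement involves hypergraph dualisation, which has no output-polynomial algorithm under the exponential time hypothesis [8]. Our lower bounds concern the size of the theories themselves. They hold whatever dualisation algorithm is used.

## 7 Conclusion and Future Work

We have classified all equality-free clausal hypotheses by the worst-case size of their IE-derivations, over Horn and over arbitrary clausal backgrounds. In both settings, CF-induction with the $\gamma$-operator is polynomial for every hypothesis for which any procedure of the form (1) is. On Horn problems, it is exponentially more succinct than direct negation exactly for the hypotheses that split over $\mathsf{Horn}$ but not over $\mathsf{Flat}$.

The upper bounds show that short derivations exist. When $H$ is unknown, choosing the assumed atoms of a ladder remains an abductive search problem. It is also open whether the exponents in Theorems 4 and 5 are optimal, and how the classification changes when $G$ and $F$ are stored as decision diagrams.
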